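# Dictatorship and Starvation in α-Fair Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FairGrad (Ban & Ji, 2024) makes every step of multi-task learning α-fair across tasks. It is known to approach Pareto stationarity, but this does not tell us whether the trained model is fair. We determine the trained model for linear classifiers on jointly separable tasks, where all losses can be driven to zero together. For $0<\alpha<1$, FairGrad converges in direction to the max-min fair classifier. For $\alpha>1$, which includes the recommended value $\alpha=2$, it selects a dictator. On generic data and from almost every initialization, it maximizes the margin of a single task, subject only to nonnegative margins for the others. Every task whose constraint binds is starved: its training loss converges to a positive constant. These results hold for the discrete algorithm with any number of tasks, including under the stepsize of the original convergence theorem. The α-fair loss transformation of Ban and Ji does not prevent starvation. Its logarithmic limit does, and yields exactly the α-fair allocation of margins.

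## 1. Introduction

Gradient manipulation methods for multi-task learning (MTL) combine task gradients so that no task dominates the update. FairGrad (Ban & Ji, 2024) treats the update direction as a shared resource and allocates it by the α-fairness criterion of communication networks (Mo & Walrand, 2000). A larger α makes the first-order loss decreases more equal. Ban and Ji recommend $\alpha=2$ for balanced performance.

However, what matters to a task is the final model. We therefore ask: *when the model can fit every task, how does FairGrad divide it among the tasks, and does a larger α make this division fairer?* Pareto stationarity cannot answer this question, since it holds as soon as one task gradient vanishes.

We answer it for linear classification with the logistic or exponential loss, where the share of a task is its margin. Our contributions are as follows.

- We show that FairGrad converges in direction from every initialization. For $\alpha<1$, the limit maximizes the smallest task margin. For $\alpha>1$, it maximizes the smallest margin within some coalition of tasks, subject to nonnegative margins outside it.

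- Our main result is that, for $\alpha>1$ and generic data, this coalition is a single task for almost every initialization. The loss of another task then tends to zero if and only if deleting that task leaves the dictator's classifier unchanged.

- We characterize the possible dictators, and show that each can secure this role by multiplying its loss by a small constant.

- We extend the analysis to every power transformation $l_i^\rho/\rho$ of the losses. The outcome depends on the sign of $\rho(\alpha-1)$. For logarithmic losses, α-fair steps produce α-fair margins.

## 2. Related Work

**Gradient Manipulation.** FairGrad interpolates between linear scalarization, Nash-MTL (Navon et al., 2022) and MGDA (Désidéri, 2012). Ban & Ji (2024) proved subsequential convergence to a Pareto stationary point, using linearly independent gradients and a compact sublevel set. The strongest guarantees we know are those of Hu et al. (2026). They obtain an $O(1/\sqrt t)$ stationarity rate for power-mean directions, including that of FairGrad. For convex losses that decrease monotonically, they also obtain an $O(1/t)$ rate for some convex combination of the losses, whose weights are not identified. Zhao (2026) treats the existence and inexact computation of the Nash-MTL weights. None of these results determines which tasks are learned.

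MGDA's preference for small gradients is well known, and Ban and Ji observe it for large α. Kurin et al. (2022) argue that MGDA under-optimizes. Vári-Kakas et al. (2026) give a numerical example in which it stalls although the objectives share a minimizer. They normalize gradients by losses, as does FAMO (Liu et al., 2023), so this remedy is not ours. We prove that the failure is generic for every $\alpha>1$, identify the limit, and determine what the remedy achieves.

**Implicit Bias.** Gradient descent on separable data converges in direction to the max-margin classifier (Soudry et al., 2018), and reweighting with nonvanishing weights does not remove this bias (Zhai et al., 2023). Our proofs borrow the comparison of a smoothed margin with the parameter norm or path length (Gunasekar et al., 2018; Nacson et al., 2019; Lyu & Li, 2020). They also use a Lyapunov argument familiar from stochastic approximation (Benaïm, 1999), and the stable-manifold approach to avoiding saddles (Lee et al., 2016; Panageas et al., 2019). Here the unstable object is a ray at infinity, along which the FairGrad subproblem can become singular, so we give a direct proof.

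## 3. Preliminaries

### 3.1. Tasks and Margins

There are $K\ge2$ tasks. Task $i$ has a finite nonempty family $X_i$ of samples in the unit ball of $\mathbb R^m$, with labels absorbed into their signs. Its loss and margin are
$$
l_i(\theta)=\kappa_i\sum_{x\in X_i}\ell(x^\top\theta),\qquad \gamma_i(\theta)=\min_{x\in X_i}x^\top\theta,
$$
where $\kappa_i>0$, and $\ell(s)$ is $\log(1+e^{-s})$ or $e^{-s}$. We assume throughout that the tasks are *jointly separable*: some θ has $\gamma_i(\theta)>0$ for all $i$.

Let $D=\{z:\|z\|\le1,\ \gamma_j(z)\ge0\text{ for all }j\}$. For a nonempty *coalition* $S\subseteq[K]$, define
$$
\Gamma_S=\max_{z\in D}\ \min_{i\in S}\gamma_i(z)>0. \tag{1}
$$
The objective is concave and positively homogeneous, and the ball is strictly convex. Hence the maximizer $u_S$ is unique and has unit norm.

The *max-min fair classifier* is $u^\star=u_{[K]}$, with margin $\Gamma=\Gamma_{[K]}$. The *dictatorial classifier* of task $i$ is $u_{\{i\}}$. We call task $i$ *eligible* if $\gamma_j(u_{\{i\}})<\Gamma_{\{i\}}$ for all $j\ne i$.

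The support vectors $B(S)$ are the samples of tasks in $S$ with $x^\top u_S=\Gamma_S$, together with the samples of other tasks with $x^\top u_S=0$. The optimality conditions give
$$
u_S=\sum_{x\in B(S)}\mu_x x,\qquad \mu_x\ge0. \tag{2}
$$

### 3.2. FairGrad

Fix $\alpha\in(0,1)\cup(1,\infty)$, and let $G$ have columns $g_i=\nabla l_i$. FairGrad maximizes $\sum_i(g_i^\top d)^{1-\alpha}/(1-\alpha)$ over a ball, subject to $g_i^\top d\ge0$. It solves $G^\top Gw=w^{-1/\alpha}$, sets $d=Gw$, and updates $\theta_{t+1}=\theta_t-\eta_td_t$. We separate the direction from the step length:
$$
\theta_{t+1}=\theta_t+h_t\,v(\theta_t),\qquad v=-\frac{d}{\|d\|},\qquad h_t=\eta_t\|d_t\|,\qquad \tau_t=\sum_{s<t}h_s .
$$

## 4. FairGrad as an Allocation of Margins

### 4.1. Implicit Priorities

The quantity $q_i=-\log l_i$ is a smoothed margin. Write $a_i=\nabla q_i$, and let $r_i=a_i^\top v$ be the rate at which it grows. Since $g_i=-l_ia_i$, the direction $v$ maximizes
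$$
\sum_i p_i\,\frac{(a_i^\top v)^{1-\alpha}}{1-\alpha},\qquad p_i=\frac{e^{\beta q_i}}{\sum_je^{\beta q_j}}, \tag{3}
$$
over $\|v\|\le1$ and $a_i^\top v\ge0$, where $\beta=\alpha-1$.

Thus FairGrad allocates margin growth α-fairly, but with priorities $p_i$ that depend on past allocations. If $\beta<0$, tasks that are behind have priority. If $\beta>0$, tasks that are ahead have priority. For $\beta\neq0$, we track
$$
\Phi=\frac1\beta\log\sum_ie^{\beta q_i},\qquad \nabla\Phi^\top v=\sum_ip_ir_i,
$$
which is a soft minimum of the margins in the first case and a soft maximum in the second.

### 4.2. Toy Example

Take $l_1=e^{-\theta_1}$ and $l_2=e^{-\theta_2}$ on $\mathbb R^2$, and follow the flow $\dot\theta=v(\theta)$. By (3), $r_i$ is proportional to $l_i^{-k}$, where $k=(\alpha-1)/(\alpha+1)$. Since $\frac{d}{dt}l_i^k=-k\,l_i^kr_i$, the difference $l_2^k-l_1^k$ is conserved. Also $l_1l_2\to0$, because $r_1+r_2\ge1$.

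For $\alpha<1$, both losses therefore tend to zero, and their ratio tends to one. For $\alpha>1$ and $l_1(0)<l_2(0)$,
$$
l_1\to0,\qquad l_2\to\big(l_2(0)^k-l_1(0)^k\big)^{1/k}>0.
$$
With $\alpha=2$, the losses $(1,27)$ converge to $(0,8)$. The second task misclassifies its sample forever, although the two tasks use disjoint parameters.

## 5. Applying the α-Fair Loss Transformation

Ban and Ji also propose replacing each $l_i$ by $l_i^\rho/\rho$ with $\rho>0$, and test $\rho=1/2$ together with FairGrad. We allow every real ρ, reading $\rho=0$ as $\log l_i$. The gradients become $-l_i^\rho a_i$, so (3) still holds, now with
$$
\beta=\rho(\alpha-1).
$$
We work with this general β from now on. Plain FairGrad is the case $\rho=1$.

| Regime | Example | Limiting classifier |
|---|---|---|
| $\beta<0$ | FairGrad with $\alpha<1$ | max-min fair |
| $\beta=0$ | FairGrad on $\log l_i$ | α-fair |
| $\beta>0$ | FairGrad with $\alpha>1$ | dictatorial, generically |

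In particular, no positive ρ changes the regime.

## 6. Theoretical Analysis

We use the following assumption throughout.

**Assumption 6.1.** The steps follow one of two rules.

- **(S1)** The lengths $h_t>0$ are fixed in advance, with $\sum_th_t=\infty$ and $\sum_th_t^2<\infty$.
- **(S2)** The loss is logistic, $\rho=1$, each $l_i$ is $L$-smooth, and $\eta_t=\frac{\sum_iw_{t,i}^{-1/\alpha}}{LK\sum_iw_{t,i}^{1-1/\alpha}}$. This is the stepsize in Theorem 7.3 of Ban & Ji (2024).

**Theorem 6.2 (Fair regimes).** *Let $\beta\le0$. From every initialization, all losses tend to zero. Moreover:*

1. *If $\beta<0$, then $\|\theta_t/\tau_t-u^\star\|=O(\tau_t^{-1/2})$.*
2. *If $\beta=0$, then $\theta_t/\tau_t$ converges to the unique maximizer of $\sum_i\gamma_i(z)^{1-\alpha}/(1-\alpha)$ over $D$.*

**Theorem 6.3 (Coalitions).** *Let $\beta>0$. From every initialization, $\theta_t/\tau_t\to u_S$ for a coalition $S$ that satisfies $S=\arg\max_i\gamma_i(u_S)$.*

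*Proof sketch.* When the priorities concentrate on $S$, the potential Φ grows at a rate of at least about $\Gamma_S$. Consequently, $\Phi(\theta_t)/\tau_t$ increases whenever $\theta_t/\tau_t$ is away from the finitely many points $u_S$. This forces convergence to one of them. ∎

Our main result needs a nondegeneracy condition. It holds for Lebesgue-almost every jointly separable dataset (Lemma A.7).

**Assumption 6.4.** For every coalition $S$, the family $B(S)$ is linearly independent and all coefficients in (2) are positive.

**Theorem 6.5 (Dictatorship and starvation).** *Let $\beta>0$, and suppose Assumption 6.4 holds. For Lebesgue-almost every $\theta_0$, there is an eligible task $i$ such that*
$$
\frac{\theta_t}{\|\theta_t\|}\to u_{\{i\}}\qquad\text{and}\qquad l_i(\theta_t)\to0.
$$
*Every other loss converges, and for $j\ne i$ the following are equivalent:*

1. *Task $j$ is starved, that is, $\lim_t l_j(\theta_t)>0$.*
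2. *$\gamma_j(u_{\{i\}})=0$.*
3. *Deleting task $j$ from problem (1) changes $u_{\{i\}}$.*

*Proof sketch.* We first show that every run approaches a line parallel to $u_S$. Along this line, a task with zero margin keeps a positive weight in the update, while its priority decays exponentially. Its total progress is therefore finite. Next, the Jacobian of $v$ has a limit along the line. If $|S|\ge2$, this limit has a positive eigenvalue, obtained by transferring margin between members of $S$. An invariant-cone argument shows that only a null set of initializations approaches such lines. ∎

Hence, for almost every initialization, FairGrad with $\alpha>1$ drives all losses to zero only if some task's own max-margin classifier already separates all the other tasks. For unrelated tasks, this is exponentially unlikely.

**Corollary 6.6.** *Let $\beta>0$. Give each task $n$ samples, all independent and uniform in the unit ball, with $m\ge Kn$. With probability at least $1-K(K-1)2^{-n}$, exactly one of the $K$ losses tends to zero for almost every initialization.*

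Finally, every eligible task can be made the dictator.

**Proposition 6.7.** *Let $\beta>0$ and let task $i$ be eligible. Fix $\theta_0$, the scales $\kappa_j$ for $j\neq i$, and the schedule in (S1) or the constant $L$ in (S2). Then $\theta_t/\tau_t\to u_{\{i\}}$ for all sufficiently small $\kappa_i$.*

## 7. Conclusion

We determined the classifier that FairGrad selects on jointly separable tasks. Raising α above one makes each step more equal, but generically turns a max-min fair outcome into a dictatorial one. Stationarity guarantees do not detect this, because the dictator's gradient vanishes. With logarithmic losses, fairness of the steps carries over to the margins.

Our analysis concerns linear predictors, exact gradients and vanishing step lengths. It does not cover $\alpha\in\{1,\infty\}$, or the finite-time training of deep networks with Adam on which FairGrad performs well. Whether starvation persists under gradient noise and feature learning is left open.

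## Impact Statement

If tasks represent groups of people, these results show that a fairness guarantee for each update should not be read as a guarantee for the trained model.

## A. Proofs

The constants $c,C>0$ may change from line to line and may depend on the run, but not on $t$. We write $p(T)=\sum_{i\in T}p_i$, $\Phi_t=\Phi(\theta_t)$ and $v_t=v(\theta_t)$.

### A.1. Basic Estimates

For $x\in X_i$, define
$$
\pi_x=\frac{-\ell'(x^\top\theta)}{\sum_{y\in X_i}\ell(y^\top\theta)},\qquad \sigma_i=\sum_{x\in X_i}\pi_x,\qquad \omega_x=\frac{\ell''(x^\top\theta)}{-\ell'(x^\top\theta)}.
$$
For the exponential loss, $\sigma_i=\omega_x=1$. For the logistic loss, $-\ell'=1-e^{-\ell}\in[\ell/(1+\ell),\ell]$ and $\omega_x=e^{-\ell(x^\top\theta)}$. In both cases,
$$
a_i=\sum_{x\in X_i}\pi_xx,\qquad H_i:=\nabla^2q_i=a_ia_i^\top-\sum_{x\in X_i}\pi_x\omega_xxx^\top,\qquad \frac1{1+l_i/\kappa_i}\le\sigma_i\le1. \tag{4}
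$$
It follows that $\|a_i\|\le1$, $\|H_i\|\le1$ and $a_i^\top z\ge\sigma_i\gamma_i(z)$. The functions $q,p,a,\pi,\omega$ are globally Lipschitz, and Φ has a bounded Hessian.

**Lemma A.1.** *The direction $v$ is well defined and real analytic on $\mathbb R^m$, and all $r_i$ are positive. There are positive analytic functions $\lambda_i$ and $Z$ such that*
$$
v=\sum_i\lambda_ia_i,\qquad \sum_i\lambda_ir_i=1,\qquad Z\lambda_ir_i^\alpha=p_i. \tag{5}
$$
*On any set where all $l_i/\kappa_i$ are bounded, $\sum_i\lambda_i\le C$, $c\le Z\le C$, and $v$ is uniformly continuous.*

*Proof.* Maximize the strongly concave function $\sum_ip_i(a_i^\top y)^{1-\alpha}/(1-\alpha)-\|y\|^2/2$ over the cone $\{y:a_i^\top y\ge0\text{ for all }i\}$. The vector $u^\star$ is interior to this cone, and the utility has infinite slope at zero. Hence the maximizer is interior and solves
$$
y=\sum_i\Lambda_ia_i,\qquad \Lambda_i\ge0,\qquad a_i^\top y\ge0,\qquad \Lambda_i(a_i^\top y)^\alpha=p_i. \tag{6}
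$$
This is the FairGrad equation, with $y$ a positive multiple of $-d$. The implicit function theorem gives analyticity. Setting $v=y/\|y\|$, $\lambda=\Lambda/\|y\|$ and $Z=\|y\|^{1+\alpha}$ gives (5), which is also the optimality condition of (3).

If the $l_i/\kappa_i$ are bounded, then (4) gives $a_i^\top u^\star\ge g$ for some $g>0$. Thus $1\ge v^\top u^\star\ge g\sum_i\lambda_i$, and $1=Z\sum_i\lambda_ir_i^\alpha\le Z/g$. Some $i$ has $\lambda_ir_i\ge1/K$. For this $i$, $\lambda_i\ge1/K$ and $r_i\ge g/K$, so $Z\le K(K/g)^\alpha$.

System (6) determines $y$ even when some $p_i$ vanish. Indeed, for two solutions,
$$
\|y-\tilde y\|^2=\sum_i(\Lambda_i-\tilde\Lambda_i)(a_i^\top y-a_i^\top\tilde y)\le0,
$$
since the last equation in (6) makes each term nonpositive. The solutions are bounded, $\|y\|$ is bounded below, and limits of solutions are solutions. Therefore $v$ extends continuously to the compact set of pairs $(p,a)$ with $p$ in the closed simplex, $\|a_i\|\le1$ and $a_i^\top u^\star\ge g$. Since $(p,a)$ is Lipschitz in θ, uniform continuity follows. ∎

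**Lemma A.2.** *Along every run, $\sum_th_t=\infty$, $\sum_th_t^2<\infty$, and $\sum_th_te^{-c\tau_t}<\infty$ for each $c>0$. Every loss converges, and*
$$
q_i(\theta_t)=\sum_{s<t}h_sr_i(\theta_s)+O(1)=\gamma_i(\theta_t)+O(1),\qquad \sigma_i\ge c,\qquad 1-\sigma_i\le Ce^{-q_i}. \tag{7}
$$
*In particular, all sample margins $x^\top\theta_t$ are bounded below.*

*Proof.* Under (S2), $w_i^{-1/\alpha}=g_i^\top d$ and $\sum_iw_i^{1-1/\alpha}=\|d\|^2$. Hence
$$
h_t=h(\theta_t),\qquad h:=\frac1{LK}\sum_il_ir_i>0. \tag{8}
$$
By smoothness, the average loss decreases by at least $Lh_t^2/2$, so $\sum_th_t^2<\infty$. If $\sum_th_t$ were finite, $\theta_t$ would converge and $h_t$ would have a positive limit, a contradiction. Under either rule the $h_t$ are bounded, so the third series converges by comparison with an integral.

Next, $|q_i(\theta_{t+1})-q_i(\theta_t)-h_tr_i|\le h_t^2/2$ and $r_i>0$. This gives the first equality in (7), and shows that $q_i$ converges in $(-\infty,\infty]$. The losses are therefore bounded, and the sample margins are bounded below. On this range $ce^{-s}\le\ell(s)\le e^{-s}$, which gives the second equality. The bounds on $\sigma_i$ follow from (4). ∎

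**Lemma A.3.** *Let $\alpha_0=\min\{1,1/\alpha\}$. Along every run and for every coalition $T$,*
$$
\sum_{i\in T}p_ir_i\ \ge\ \Gamma_T\min_{i\in T}\sigma_i-C\,p(T^c)^{\alpha_0}.
$$

*Proof.* Since $a_j^\top u_T\ge0$ for all $j$,
$$
1\ge v^\top u_T\ge\Gamma_T\Big(\min_{i\in T}\sigma_i\Big)\sum_{i\in T}\lambda_i.
$$
The ratio $p_i/\lambda_i=Zr_i^\alpha$ increases with $r_i$. Chebyshev's association inequality therefore gives
$$
\frac{\sum_{i\in T}p_ir_i}{p(T)}\ge\frac{\sum_{i\in T}\lambda_ir_i}{\sum_{i\in T}\lambda_i}\ge\Gamma_T\Big(\min_{i\in T}\sigma_i\Big)\Big(1-\sum_{j\notin T}\lambda_jr_j\Big).
$$
Finally, $\lambda_j$ and $r_j$ are bounded, so $\lambda_jr_j\le C(\lambda_jr_j^\alpha)^{\alpha_0}\le Cp_j^{\alpha_0}$. ∎

For $\beta\ne0$, taking $T=[K]$ yields
$$
\Phi_{t+1}-\Phi_t\ge h_t\Gamma\min_i\sigma_i-Ch_t^2,\qquad\text{and hence}\qquad \Phi_t\ge c\tau_t-C. \tag{9}
$$

### A.2. The Fair Regimes

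*Proof of Theorem 6.2.* Let $\beta<0$. Then $q_i\ge\Phi$, so (9) shows that all losses tend to zero and that $1-\sigma_i\le Ce^{-c\tau_t}$. Summing (9) again gives $\Phi_t\ge\Gamma\tau_t-C$. By (7), $x^\top\theta_t\ge\Gamma\tau_t-C$ for every sample.

For $S=[K]$, the coefficients in (2) sum to $1/\Gamma$. Hence $\theta_t^\top u^\star\ge\tau_t-C$. Together with $\|\theta_t\|\le\tau_t+C$, this gives $\|\theta_t-\tau_tu^\star\|^2=O(\tau_t)$.

Now let $\beta=0$. Then $p_i=1/K$, and Lemma A.1 gives $r_i\ge c$. All losses tend to zero, and $\sigma_i\to1$. Let
$$
W(y)=\Big(\frac1K\sum_iy_i^{1-\alpha}\Big)^{1/(1-\alpha)},
$$
extended continuously to $\mathbb R_+^K$. This function is nondecreasing, concave and positively homogeneous. As in (1), $W(\gamma_1(z),\dots,\gamma_K(z))$ has a unique maximizer $z^\star$ on $D$, with value $W^\star>0$. This is the maximizer in the statement.

Comparing $v$ with $z^\star$ in (3) gives $W(r)\ge W^\star\min_i\sigma_i$. By concavity,
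$$
W\Big(\frac1{\tau_t}\sum_{s<t}h_sr(\theta_s)\Big)\ge W^\star-o(1).
$$
By (7), every limit point of $\theta_t/\tau_t$ lies in $D$ and attains $W^\star$. It therefore equals $z^\star$. ∎

### A.3. Convergence to a Coalition

From now on, $\beta>0$. We first show that, for every coalition $S$,
$$
\nabla\Phi(\theta_t)^\top v_t\ge\Gamma_S-C\,p(S^c)^{\alpha_0}-Ce^{-c\tau_t}. \tag{10}
$$
Let $T=\{i\in S:q_i\ge\Phi_t/2\}$. By (7) and (9), tasks in $T$ have $1-\sigma_i\le Ce^{-c\tau_t}$. Tasks in $S\setminus T$ have $p_i=e^{\beta(q_i-\Phi_t)}\le Ce^{-c\tau_t}$. If $T$ is nonempty, apply Lemma A.3 and use $\Gamma_T\ge\Gamma_S$. If $T$ is empty, then $1\le p(S^c)+Ce^{-c\tau_t}$, and the right side of (10) is negative after enlarging $C$.

*Proof of Theorem 6.3.* Put $z_t=\theta_t/\tau_t$ and $\phi_t=\Phi_t/\tau_t$. Let $\bar\gamma=\max_i\gamma_i$ and $S(z)=\arg\max_i\gamma_i(z)$. By (7), every limit point of $z_t$ lies in $D$, and $\phi_t=\bar\gamma(z_t)+o(1)$.

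The set $U=\{z\in D:z=u_{S(z)}\}$ is finite. For $z\in D\setminus U$, uniqueness in (1) gives $\bar\gamma(z)<\Gamma_{S(z)}$. If a subsequence of $z_t$ tends to such a point, then $p(S(z)^c)\to0$ along it. By (10), $\liminf(\nabla\Phi^\top v_t-\phi_t)>0$ along this subsequence. We also have
$$
\phi_{t+1}-\phi_t=\frac{h_t}{\tau_{t+1}}\big(\nabla\Phi^\top v_t-\phi_t+O(h_t)\big),\qquad z_{t+1}-z_t=\frac{h_t}{\tau_{t+1}}(v_t-z_t).
$$
By compactness, for every $\epsilon>0$ there is $\delta(\epsilon)>0$ such that, for all large $t$,
$$
\operatorname{dist}(z_t,U)\ge\epsilon\quad\Longrightarrow\quad\phi_{t+1}-\phi_t\ge3\delta(\epsilon)\frac{h_t}{\tau_{t+1}}\ge\delta(\epsilon)\|z_{t+1}-z_t\|. \tag{11}
$$
Since $\sum_th_t/\tau_{t+1}=\infty$ and $\phi_t$ is bounded, $z_t$ has a limit point in $U$. Among these, choose $u$ with the largest value of $\bar\gamma$.

Suppose $z_t\not\to u$. Choose $\epsilon_0>0$ such that $\|z_t-u\|>3\epsilon_0$ infinitely often and no other point of $U$ is within $4\epsilon_0$ of $u$. Take $\epsilon<\epsilon_0$ with $2\epsilon<\epsilon_0\delta(\epsilon_0)$. Shrink it so that a point of $U$ is approached within ε infinitely often only if it is a limit point.

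There are arbitrarily late excursions that leave the ε-ball around $u$, cross the shell $\epsilon_0\le\|z-u\|\le3\epsilon_0$, and end at their first return to the ε-neighborhood of $U$. Each ends near a limit point $u'\in U$. By (11), φ increases at every step of the excursion after the first. It gains at least $\epsilon_0\delta(\epsilon_0)$ in the shell, because $\|z_{t+1}-z_t\|\to0$. As $\bar\gamma$ is 1-Lipschitz,
$$
\bar\gamma(u')\ge\bar\gamma(u)+\epsilon_0\delta(\epsilon_0)-2\epsilon-o(1)>\bar\gamma(u).
$$
This contradicts the choice of $u$. ∎

### A.4. Starvation

In this subsection and the next, Assumption 6.4 holds. Fix a run, with coalition $S$ and limit $u=u_S$ from Theorem 6.3. Write $B=B(S)$, $B_i=B\cap X_i$ and $\bar\mu_i=\sum_{x\in B_i}\mu_x$. Divide the tasks outside $S$ into
$$
N=\{j:\gamma_j(u)=0\},\qquad R=\{j:0<\gamma_j(u)<\Gamma_S\}.
$$
Then $B_i$ is nonempty exactly for $i\in S\cup N$. Multiplying (2) by $u$ gives $\Gamma_S\sum_{i\in S}\bar\mu_i=1$. Let $P$ be the orthogonal projection onto $u^\perp$.

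**Lemma A.4.** *We have $v_t\to u$, and $P\theta_t$ converges to some $\bar\theta$. The loss $l_j$ has a positive limit if and only if $j\in N$.*

*Proof.* **Step 1: the direction.** Let $\Psi_t=\Phi_t-\Gamma_Su^\top\theta_t$. Since $p(S^c)\le Ce^{-c\tau_t}$, inequality (10) gives
$$
\Psi_{t+1}-\Psi_t\ge\frac{\Gamma_S}2h_t\|v_t-u\|^2-Ch_te^{-c\tau_t}-Ch_t^2. \tag{12}
$$
The error terms are summable, so $\Psi_t$ converges in $(-\infty,\infty]$. By (2) and (7), $\Gamma_Su^\top\theta_t\ge\min_{i\in S}q_i-C$. Hence
$$
\Psi_t\le C-\beta^{-1}\log\min_{i\in S}p_i.
$$

Suppose $\Psi_t\to\infty$. Then $\min_{i\in S}p_i\to0$, so $|S|\ge2$. At each time, apply (10) to $S$ with its lowest-priority member removed. This gives
$$
\Gamma_S=\lim_t\Phi_t/\tau_t\ge\min_{i\in S}\Gamma_{S\setminus\{i\}}.
$$
Thus $u=u_{S\setminus\{i\}}$ for some $i\in S$. Equation (2) for this smaller coalition puts $u$ in the span of $B\setminus B_i$, contrary to Assumption 6.4.

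Therefore $\Psi_t$ is bounded, and (12) yields $\sum_th_t\|v_t-u\|^2<\infty$. Suppose $\|v_t-u\|\ge2\epsilon$ at some time. By uniform continuity, the distance stays at least ε for a further path length that is bounded below independently of $t$. This can happen only finitely often, so $v_t\to u$.

**Step 2: the losses.** For $j\in R$, eventually $r_j\ge\sigma_j\gamma_j(u)-\|v_t-u\|\ge c$. Hence $\lambda_j\le Ce^{-c\tau_t}$ by (5). For $i\in S\cup N$ and $x\in X_i\setminus B_i$, we have $\pi_x\le Ce^{q_i-x^\top\theta_t}\le Ce^{-c\tau_t}$. Consequently,
$$
v_t=\sum_{i\in S\cup N}\ \sum_{x\in B_i}\lambda_i\pi_x\,x+O(e^{-c\tau_t}). \tag{13}
$$
By linear independence, $\lambda_i\pi_x\to\mu_x>0$ for $x\in B_i$.

For $j\in N$, this gives $\lambda_j\ge c$ eventually, and so $r_j\le Cp_j^{1/\alpha}\le Ce^{-c\tau_t}$. By (7), $q_j$ is bounded, and $l_j$ has a positive limit. For $j\notin N$, $\gamma_j(u)>0$ implies $l_j\to0$.

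**Step 3: the line.** Let $j\in N$. The margins $x^\top\theta_t$ for $x\in B_j$ are bounded below. They are also bounded above, since $\ell(x^\top\theta_t)\ge\pi_xl_j/\kappa_j\ge c$. Any limit point $(y_x)_{x\in B_j}$ of these margins satisfies, for some $s>0$,
$$
-\ell'(y_x)=s\mu_x,\qquad \kappa_j\sum_{x\in B_j}\ell(y_x)=\lim_tl_j(\theta_t).
$$
The first equation makes $\ell(y_x)$ strictly increasing in $s$, and the second then determines $s$. Hence these margins converge.

For $i\in S$, we have $\sigma_i\to1$. Thus $\lambda_i\to\bar\mu_i$, $r_i\to\Gamma_S$, and $\pi_x\to\mu_x/\bar\mu_i$ on $B_i$. By (5), the ratios $p_i/p_{i'}$ within $S$ have positive limits, so the differences $q_i-q_{i'}$ converge. Since $\pi_x=(1+o(1))\kappa_ie^{q_i-x^\top\theta_t}$, all margin differences between support vectors of tasks in $S$ converge.

Fix one such support vector $x_0$, and let $s_t=x_0^\top\theta_t/\Gamma_S$. We have shown that $x^\top(\theta_t-s_tu)$ converges for every $x\in B$. By (13), the component of $\theta_t$ orthogonal to $\operatorname{span}B$ has summable increments. Thus $\theta_t-s_tu$ converges, and so does $P\theta_t$. ∎

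### A.5. Instability of Larger Coalitions

We say that θ moves *along the ray* if $P\theta\to\bar\theta$ and $u^\top\theta\to\infty$. Because $h_t\to0$, any such sequence is within $o(1)$ of a sequence of iterates with indices tending to infinity. Uniform continuity and the proof of Lemma A.4 give the following facts along the ray.

- We have $v\to u$.
- For $j\in R$, $r_j\ge c$ eventually, and $\lambda_j\to0$.
- For $i\in S\cup N$, $a_i$ and $H_i$ have limits $a_i^*$ and $H_i^*$. Each $a_i^*$ is a positive combination of $B_i$, so these vectors are linearly independent. Hence $\lambda_i\to\lambda_i^*>0$, where $u=\sum_{i\in S\cup N}\lambda_i^*a_i^*$.
- We have $r_i\to\Gamma_S$ for $i\in S$, and $r_j\to0$ for $j\in N$.

For $i\in S$, both $\sigma_i$ and $\omega_x$ tend to one. Formula (4) therefore gives
$$
H_i^*y=0\quad\text{if }x^\top y\text{ is constant on }B_i\ (i\in S),\ \text{ or zero on }B_i\ (i\in N). \tag{14}
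$$
In particular, $H_i^*u=0$ for all $i\in S\cup N$. Define
$$
E=\{y:u^\top y=0,\ a_j^{*\top}y=0\text{ for all }j\in N\}.
$$

**Lemma A.5.** *Along the ray, the Jacobian $Dv$ converges to a matrix $J$ with $Ju=0$ and range in $E$. The restriction $J|_E$ is diagonalizable over $\mathbb R$. If $|S|\ge2$, it has a positive eigenvalue.*

*Proof.* Let a prime denote the derivative in a fixed direction ξ, and put $\zeta=\beta\Phi+\log Z$. By (5), $\log\lambda_i=\beta q_i-\alpha\log r_i-\zeta$. Differentiation gives $v^\top v'=0$ and
$$
v'=\sum_i\lambda_i(H_i\xi+\psi_ia_i),\qquad \psi_i=\beta a_i^\top\xi-\alpha\frac{r_i'}{r_i}-\zeta',\qquad r_i'=a_i^\top v'+v^\top H_i\xi. \tag{15}
$$
Let $Q=\sum_i\lambda_i(H_i+\beta a_ia_i^\top)$. Equations (15) say that $v'$ is the minimizer over $y\perp v$ of
$$
\frac12\|y\|^2-y^\top Q\xi+\frac\alpha2\sum_i\frac{\lambda_i}{r_i}\big(a_i^\top y+v^\top H_i\xi\big)^2. \tag{16}
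$$

Along the ray, $Q$ has a limit $Q^*$, and $v^\top H_i\xi\to0$ for $i\in S\cup N$. The coefficient $\lambda_i/r_i$ tends to $\lambda_i^*/\Gamma_S$ on $S$, to zero on $R$, and to infinity on $N$. We claim that $v'$ converges to the minimizer over $E$ of
$$
\frac12y^\top Ay-y^\top Q^*\xi,\qquad A=I+\frac{\alpha}{\Gamma_S}\sum_{i\in S}\lambda_i^*a_i^*a_i^{*\top}. \tag{17}
$$

The vectors $u$ and $(a_j^*)_{j\in N}$ are linearly independent. So each point of $E$ is a limit of vectors orthogonal to $v$ for which the $N$-terms of (16) vanish exactly. The minimum of (16) is therefore asymptotically at most that of (17). It follows that the minimizers $v'$ stay bounded and that their limit points lie in $E$. Dropping the nonnegative $N$-terms shows that each limit point minimizes (17), which proves the claim.

Thus $Dv\to J$, where $J\xi\in E$ is determined by
$$
y^\top AJ\xi=y^\top Q^*\xi\qquad\text{for all }y\in E.
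$$
By (14), $Q^*u=\beta\Gamma_S\big(u-\sum_{j\in N}\lambda_j^*a_j^*\big)$. This vector is orthogonal to $E$, so $Ju=0$. Since $Q^*$ is symmetric, $J|_E$ is self-adjoint for the inner product defined by $A$.

If $|S|\ge2$, choose numbers $(e_i)_{i\in S}$, not all zero, with $\sum_{i\in S}\bar\mu_ie_i=0$. By linear independence, there is $y$ with $x^\top y=e_i$ on $B_i$ for $i\in S$, and $x^\top y=0$ on $B_j$ for $j\in N$. Then $y\in E$, and (14) gives
$$
y^\top AJy=y^\top Q^*y=\beta\sum_{i\in S}\lambda_i^*e_i^2>0.
$$
Hence $J|_E$ has a positive eigenvalue. ∎

**Lemma A.6.** *Under (S2), let $b=\nabla\log h$, with $h$ as in (8). Along the ray, $h\to0$, $\|b\|$ is eventually bounded by a constant, and $\limsup b^\top u\le0$.*

*Proof.* Each $l_ir_i$ tends to zero, so $h\to0$. The vector $b$ is a convex combination of the vectors $-a_i+\nabla\log r_i$, and $a_i^\top u\ge0$. It suffices to show that $r_i'/r_i$ is bounded for each ξ, and is at most $o(1)$ for $\xi=u$.

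For $i\notin N$, $r_i\ge c$, and $r_i'$ is bounded by (15). If $\xi=u$, then $v'\to Ju=0$, so $r_i'=u^\top H_iu+o(1)$. By (4) and Cauchy–Schwarz, $u^\top H_iu\le\sum_{x\in X_i}\pi_x(1-\omega_x)\to0$.

To treat $N$, multiply the first equation in (15) by $v$ and use (5):
$$
\zeta'=\beta\sum_i\lambda_ir_i\,a_i^\top\xi+(1-\alpha)\sum_i\lambda_iv^\top H_i\xi.
$$
Thus $\zeta'$ is bounded, and it tends to $\beta\Gamma_S$ when $\xi=u$. The $\psi_i$ with $i\in R$ are then bounded, so
$$
\sum_{i\in S\cup N}\lambda_i\psi_ia_i=v'-\sum_i\lambda_iH_i\xi+o(1).
$$
The right side is bounded, and tends to zero when $\xi=u$. By linear independence, the same holds for each $\psi_j$ with $j\in N$. Therefore $\alpha r_j'/r_j=\beta a_j^\top\xi-\zeta'-\psi_j$ is bounded, and tends to $-\beta\Gamma_S<0$ when $\xi=u$. ∎

*Proof of Theorem 6.5.* **Step 1: an expanding cone.** Consider a run with $|S|\ge2$. The update map $F_t$ has Jacobian $I+h(Dv+vb^\top)$, where $h=h_t$ and $b=0$ under (S1). We work in convex tubes
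$$
\mathcal T=\{\theta:\|P\theta-\bar\theta\|<s,\ u^\top\theta>1/s\},\qquad s>0.
$$
By Lemma A.6, $\|b\|\le C_0$ on $\mathcal T$ for all small $s$.

Let $\nu>0$ be the largest eigenvalue of $J$, and let $V_+$ be its eigenspace. The corresponding generalized eigenspace lies in the range of $J$, and hence in $E$, so it equals $V_+$. Write $u^\perp=V_+\oplus V_0$, where $V_0$ is $J$-invariant and has real eigenvalues below some $\nu_0\in(0,\nu)$. Choose Euclidean norms on these two spaces such that $\langle y,Jy\rangle\le\nu_0|y|^2$ on $V_0$. Put $\epsilon=(\nu-\nu_0)/4$.

For $\delta=\delta^++\delta^0+(u^\top\delta)u$, define
$$
|\delta|=\max\{|\delta^+|,\ |\delta^0|,\ \chi|u^\top\delta|\},
$$
where $\chi>0$ is so small that $\chi C_0\|\delta^++\delta^0\|\le\epsilon|\delta|$ for all δ.

Suppose two orbits stay in $\mathcal T$ from time $t_0$ on, and let $\delta_t$ be their difference. Integrate the Jacobian along the segment between them. If $s$ is small, Lemmas A.5 and A.6 give
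$$
\delta_{t+1}=\delta_t+\bar h_t\big(J\delta_t+(\bar b_t^\top\delta_t)u+e_t\big),\qquad |e_t|\le\epsilon|\delta_t|,\quad\|\bar b_t\|\le C_0,\quad\bar b_t^\top u\le\epsilon.
$$
Here $\bar h_t$ is the average of $h$ on the segment, and $\bar b_t$ is the $h$-weighted average of $b$. For small $s$ and large $t_0$, all $\bar h_t$ are as small as we wish. Whenever $|\delta_t|=|\delta_t^+|$, we then have
$$
\begin{aligned}
|\delta_{t+1}^+|&\ge\big(1+(\nu-\epsilon)\bar h_t\big)|\delta_t|,\\
|\delta_{t+1}^0|&\le\big(1+(\nu_0+2\epsilon)\bar h_t\big)|\delta_t|,\\
\chi|u^\top\delta_{t+1}|&\le\big(1+3\epsilon\bar h_t\big)|\delta_t|.
\end{aligned}
$$
Thus the condition $|\delta_t|=|\delta_t^+|$ persists.

Suppose $0\ne\delta_{t_0}\in V_+$. The tube has a bounded cross-section, so $\delta_t^+$ is bounded, and hence so is $\delta_t$. Since $\|b\|\le C_0$, this implies $\bar h_t\ge ch_t$, where $h_t$ is the step length of either orbit. Then $\sum_t\bar h_t=\infty$, and the first inequality forces $|\delta_t^+|\to\infty$. This is a contradiction.

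Consider the set of states at time $t_0$ whose orbits remain in $\mathcal T$. It is a Borel set that meets each translate of $V_+$ at most once. By Fubini's theorem, it is null.

**Step 2: returning to time zero.** Each $F_t$ is real analytic, and $F_t-\mathrm{id}$ is bounded. Under (S2), boundedness holds because the logistic loss has a bounded gradient. By Brouwer's theorem, $F_t$ is onto. By Sard's theorem, $\det DF_t$ is not identically zero, so its zero set is null by analyticity. Elsewhere, $F_t$ is a local diffeomorphism. Preimages of null sets under $F_t$ are therefore null. Taking a union over large $t_0$, only a null set of initializations eventually stays in $\mathcal T$.

For each $S$ with $|S|\ge2$, every offset $\bar\theta$ arising from a run with coalition $S$ has such a tube. By Lindelöf's theorem, countably many of their open cross-sections cover all these offsets. By Lemma A.4, every run with coalition $S$ eventually stays in one of the corresponding tubes. Hence almost every run has $S=\{i\}$ for some $i$, and this task is eligible by Theorem 6.3.

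**Step 3: the equivalences.** Lemma A.4 gives $l_i\to0$ and the equivalence of statements 1 and 2. If $\gamma_j(u_{\{i\}})>0$, the constraints of task $j$ are inactive in the convex problem (1), so deleting them changes nothing. If $\gamma_j(u_{\{i\}})=0$ and deletion changed nothing, then (2) for the reduced problem would put $u_{\{i\}}$ in the span of $B\setminus B_j$. This contradicts Assumption 6.4. ∎

### A.6. Generic Data and the Choice of Dictator

The next argument follows the treatment of generic data by Soudry et al. (2018).

**Lemma A.7.** *Assumption 6.4 holds for Lebesgue-almost every jointly separable dataset.*

*Proof.* Fix $S$. Put $\iota_x=1$ for samples of tasks in $S$, and $\iota_x=0$ otherwise. By (2) and Carathéodory's theorem, $y=u_S/\Gamma_S$ is a strictly positive combination of a linearly independent subfamily $B'\subseteq B(S)$.

Thus $y$ is the unique solution in $\operatorname{span}B'$ of the equations $x^\top y=\iota_x$, $x\in B'$. It is nonzero and depends only on the samples in $B'$. For any other sample, the equation $x^\top y=\iota_x$ describes a hyperplane. Apply Fubini's theorem to each of the finitely many choices of $S$ and of the indices of $B'$. Almost everywhere, $B(S)=B'$. ∎

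*Proof of Corollary 6.6.* Almost surely, the samples are linearly independent, and hence jointly separable, and Assumption 6.4 holds. For $i\ne j$, let $u_{ij}$ be the dictatorial classifier of task $i$ after deleting task $j$. It is independent of $X_j$, so $\gamma_j(u_{ij})>0$ has probability $2^{-n}$. By Theorem 6.5, this event is necessary for $l_j\to0$ under dictator $i$. A union bound over ordered pairs completes the proof. ∎

*Proof of Proposition 6.7.* Write $\kappa_i=e^{-M}$. Under either step rule, $\sum_th_t^2$ is bounded uniformly for large $M$. The estimates in Lemmas A.1–A.3 therefore hold with constants independent of $M$, once $q_i$ is replaced by $q_i-M$ in (7).

We show by induction that $\gamma_j(\theta_t)-\gamma_i(\theta_t)\le M/2$ for all $j$. Suppose this holds before time $t$. At those times, $1-p_i\le Ce^{-\beta M/2}$. Lemma A.3 gives $r_i\ge\Gamma_{\{i\}}\sigma_i-\epsilon_M$, where $\epsilon_M\to0$ as $M\to\infty$.

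For large $M$, this implies $r_i\ge c$. By (7), $1-\sigma_i\le Ce^{-c\tau_s}$ at each time $s\le t$. Summing the bound on $r_i$ and using (7) again, we obtain
$$
\gamma_i(\theta_t)\ge(\Gamma_{\{i\}}-\epsilon_M)\tau_t-C,\qquad \gamma_j(\theta_t)\ge-C\ \text{ for all }j,\qquad \|\theta_t\|\le\tau_t+C.
$$

By eligibility, $u_{\{i\}}$ has a compact neighborhood $\mathcal N$ on which task $i$ alone has the largest margin. By compactness and uniqueness in (1), there are $\tau^*$ and $M^*$ such that the three bounds imply $\theta_t/\tau_t\in\mathcal N$ whenever $\tau_t\ge\tau^*$ and $M\ge M^*$. This proves the induction step when $\tau_t\ge\tau^*$. When $\tau_t<\tau^*$, it holds for large $M$ because $\gamma_j-\gamma_i\le2\|\theta_t\|\le2(\tau^*+C)$.

The limit in Theorem 6.3 thus lies in $\mathcal N$, so its coalition is $\{i\}$. ∎
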